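# Attaining Optimal Sample Complexity via Eigenvalue Learning in Sparse Fourier Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ dominant Fourier coefficients of a signal of size $N$ can be recovered from $O(k\log N)$ samples when the dimension is constant. In arbitrary dimension, the best bound we know of is $O(k\log k\log N)$. We remove the factor $\log k$. On every finite abelian group, $O(k\log N)$ independent uniform samples and $O(N\log^2N)$ operations give the $\ell_\infty/\ell_2$ guarantee, under the usual assumption of a polynomial signal-to-noise ratio. With polynomial running time, that assumption can be dropped. The algorithm is built on the observation of Li and Lin that over-parameterization learns the eigenvalues of a kernel multiplicatively. We keep the learned eigenvalues from one small batch to the next, so that each frequency pays for its identification only once. The method works for every bounded Riesz system, and we give a matching lower bound for independent samples.

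## 1 Introduction

Many signals are well approximated by a few Fourier coefficients, and a sparse Fourier transform finds these coefficients without reading the whole signal. Let $G$ be a finite abelian group of order $N$, such as $\mathbb Z_p^d$, and let $F:G\to\mathbb C$. Write $\hat F_{-k}$ for the Fourier transform of $F$ with its $k$ largest entries set to zero. The strongest of the standard requirements is the $\ell_\infty/\ell_2$ guarantee: for each fixed $F$, with high probability, output an $O(k)$-sparse vector $u$ with
$$
\|u-\hat F\|_\infty\le k^{-1/2}\|\hat F_{-k}\|_2. \tag{1}
$$
Non-adaptive algorithms need $\Omega(k\log(N/k))$ samples (Do Ba et al., 2010; Price and Woodruff, 2011). Indyk and Kapralov (2014) obtained $O(k\log N)$ samples in constant dimension, which is optimal for $k\le N^{1-\Omega(1)}$.

Their constant, however, grows like $2^{O(d\log d)}$. Dimension-free bounds were first obtained through the restricted isometry property, for which $O(k\log^2k\log N)$ samples suffice (Haviv and Regev, 2016), with a weaker type of error bound. Nakos, Song and Wang (2019) then achieved (1) with $O(k\log k\log N)$ samples in every dimension. To the best of our knowledge, it has remained open whether $O(k\log N)$ samples are enough.

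A seemingly unrelated line of work studies what gradient descent gains from over-parameterization. Li and Lin (2024) considered a sequence model in which the eigenvalues of a kernel are trained together with the coefficients. Starting from small values, the eigenvalues of the signal components grow exponentially. Those of the noise components are controlled in aggregate by the summability of the initialization, even when the noise is dependent across components.

In this paper we use this mechanism to answer the question above. A batch of $O(k)$ random samples produces a sequence model that is too noisy to identify most frequencies. It can still move their eigenvalues by a constant factor, and these factors multiply over batches.

### 1.1 Our contributions

**A sample-optimal sparse Fourier transform in every dimension.** We attain (1) with $O(k\log N)$ samples on every finite abelian group (Corollary 3.3). The constant does not depend on the group, and the algorithm is not told the noise level.

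**Additive costs of identification and accuracy.** For any bounded Riesz system, one pass over $O(k\log(N/k)+k\log(1/\eta))$ samples gives a constant multiple of the best $k$-term error, plus $\eta$ times the norm of the signal (Theorem 3.1). Earlier multistage one-pass methods pay the product of the two logarithms.

**Arbitrary dynamic range and sharpness.** With $O(k\log N)$ samples the additive error can be removed altogether (Theorem 3.2). The two theorems together are optimal for independent samples from the Walsh system (Proposition 3.4).

### 1.2 Notations

The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\|\cdot\|_2,\|\cdot\|_\infty$ are norms of sequences. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere, and $\ln_+=\max(\ln,0)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the constants $K,\kappa$ of Assumption 1. We normalize $\hat F(\chi)=N^{-1}\sum_xF(x)\overline{\chi(x)}$. Running times count real arithmetic operations, including $\exp$ and $\ln$.

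## 2 Limitations of Memoryless Thresholding

Let $(x_i,y_i)$ be independent copies of a pair $(x,y)$ with $x\sim\mu$ and $\mathbb Ey^2<\infty$. Put $f^*(x)=\mathbb E[y\mid x]$ and $\sigma^2=\mathbb E(y-f^*(x))^2$. Sampling a fixed signal is the case $\sigma=0$. We are given real functions $e_j$, indexed by $\{1,\dots,N\}$ or by all positive integers. For finitely supported $\theta$, write
$$
f_\theta=\sum_j\theta_je_j,\qquad \mathcal R(\theta)=\|f_\theta-f^*\|^2 .
$$

**Assumption 1.** There are $K,\kappa\ge1$ such that $|e_j|\le K$ for all $j$, and $\|\theta\|_2^2\le\|f_\theta\|^2\le\kappa\|\theta\|_2^2$ for all finitely supported $\theta$.

Bounded orthonormal systems have $\kappa=1$. The measure $\mu$ need not be known.

Given a current estimate $\theta$, a fresh batch of $B$ samples yields
$$
z_j=\frac1B\sum_{i=1}^B\big(y_i-f_\theta(x_i)\big)e_j(x_i)=\gamma_j+\xi_j,\qquad \gamma_j=\langle f^*-f_\theta,e_j\rangle . \tag{2}
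$$
This is a sequence model. The $\xi_j$ are centered and dependent, with
$$
\mathbb E\xi_j^2\le\epsilon^2:=K^2\big(\mathcal R(\theta)+\sigma^2\big)/B .
$$
Even for Gaussian noise, a rule that avoids false discoveries among $N$ components would threshold at about $\epsilon\sqrt{\ln N}$. The following informal examples, with $\sigma=0$ and an orthonormal system, indicate where this is wasteful. They are not used in the proofs.

**Example 2.1 (Flat spectrum).** Suppose that $f^*$ has $k$ coefficients of equal size. One batch with $B\asymp k\ln N$ locates all of them. After that, each halving of the error costs $O(k)$ samples.

**Example 2.2 (Many scales).** Split the $k$ coefficients into $L\asymp\ln N$ equal groups of magnitudes $2^{-1},\dots,2^{-L}$. A batch of size $k\ln N$ reveals only the $O(\ln L)$ largest remaining groups. Repeated thresholding therefore uses about $k\ln^2N/\ln\ln N$ samples. Yet locating one group should cost only $(k/L)\ln N$.

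**Example 2.3 (No uniform guarantee).** One may try to reuse a single batch by proving that it works for all sparse signals simultaneously. For the Walsh system, this requires $\Omega(k\log k\log(N/k))$ random samples once $\min(k,N/k)$ exceeds a fixed power of $\log N$ (Błasiok et al., 2019). Hence the restricted isometry property cannot give the desired bound.

We therefore want a method that uses small fresh batches and retains the inconclusive evidence in each of them.

## 3 Accumulating the Eigenvalues over Batches

**The over-parameterized flow.** Li and Lin (2024) write $\theta_j=a_j\beta_j$ and run the gradient flow of $\frac12(\theta_j-z_j)^2$ from $a_j=\lambda_j^{1/2}$ and $\beta_j=0$. Then $\dot\theta_j=(a_j^2+\beta_j^2)(z_j-\theta_j)$, so $a_j^2+\beta_j^2$ acts as a learned eigenvalue. While $\theta_j$ is negligible, the flow reads $\dot a_j=z_j\beta_j$, $\dot\beta_j=z_ja_j$, and the eigenvalue at time $s$ is $\lambda_j\cosh(2sz_j)$. Averaging over a centered Gaussian $s$ of variance $t/2$ gives the update
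$$
\lambda_j\longmapsto\lambda_j\exp(tz_j^2).
$$
The averaging has a purpose. The logarithmic gain of a set of components is now proportional to its energy, however that energy is spread.

We take this update as our definition and add two controls. A constant decay offsets the growth caused by noise. The time $t$ is set by a budget on the log-determinant
$$
W(\lambda)=\sum_j\ln(1+\lambda_j),
$$
which makes it unnecessary to estimate $\epsilon$.

### 3.1 Gradient descent with learned eigenvalues

Fix positive integers $k,Q,B$ and initial eigenvalues $\lambda_j>0$ with $\sum_j\lambda_j\le k$. Put $M=12000\kappa k$. Start from $\theta^{(1)}=0$, $\lambda^{(0)}=\lambda$ and $T_0=\emptyset$. Round $r=1,\dots,Q$ has four steps.

1. Compute $z^{(r)}$ by (2) at $\theta^{(r)}$ from a fresh batch.
2. Set $\lambda^{(r)}_j=\lambda_j^{(r-1)}\exp\big(t_r(z_j^{(r)})^2-6\big)$, where $t_r$ is the largest number of the form $2^m$, $m\in\mathbb Z$, for which $W(\lambda^{(r)})\le W(\lambda^{(r-1)})+M$. If $z^{(r)}=0$, take $t_r=1$.
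3. Set $T_r=T_{r-1}\cup\{j:\lambda_j^{(r)}\ge e^{7Q}\}$.
4. Compute $\tilde z^{(r)}$ by (2) at $\theta^{(r)}$ from a second fresh batch, and set $\theta^{(r+1)}=\theta^{(r)}+\kappa^{-1}\tilde z^{(r)}_{T_r}$.

We call the components in $T_r$ *active*. The output $\hat\theta$ is a coordinatewise median of $\theta^{(1)},\dots,\theta^{(Q)}$. The method reads $n=2BQ$ samples, each once. For a finite system it stores $O(N+kQ)$ numbers.

**Theorem 3.1.** *Suppose that Assumption 1 holds and $B\ge2000K^2M$. Let $\theta^*$ be any fixed vector whose support $S$ satisfies*
$$
|S|\le k,\qquad\sum_{j\in S}\ln_+(1/\lambda_j)\le kQ. \tag{3}
$$
*Put $c=1/(100\kappa)$ and*
$$
\Delta=2\mathcal R(\theta^*)+\frac{2000K^2M}{B}\sigma^2+e^{-cQ}\|f^*\|^2 .
$$
*Then $\hat\theta$ has at most $2M$ nonzero entries. With probability at least $1-3e^{-cQ}$, we have $\|\hat\theta-\theta^*\|_2^2\le24\Delta$ and*
$$
\mathcal R(\hat\theta)\le49\kappa\Delta\lesssim\mathcal R(\theta^*)+\frac{\sigma^2kQ}{n}+e^{-cQ}\|f^*\|^2 .
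$$

For a finite system we take $\lambda_j=k/N$. Then (3) holds for every $k$-sparse vector as soon as $Q\ge\ln(N/k)$.

### 3.2 Towards arbitrary dynamic range

The last term in Theorem 3.1 is polynomially small in $N$ when $Q\asymp\ln N$. We can remove it by running the method several times on the same data.

**Theorem 3.2.** *Suppose that Assumption 1 holds for a system of $N>k$ functions, and let $0<\delta<1/2$. There is a polynomial-time algorithm that uses $O(k\ln(N/\delta))$ samples and returns an $O(k)$-sparse $\hat\theta$ such that, with probability at least $1-\delta$,*
$$
\mathcal R(\hat\theta)\lesssim\sigma^2+\min_{|\operatorname{supp}\theta|\le k}\mathcal R(\theta).
$$

For the Fourier basis, the two theorems give the following.

**Corollary 3.3.** *Fix $b>0$. Let $G$ be a product of cyclic groups, of order $N$, and let $F:G\to\mathbb C$ and $1\le k<N/2$. From the values of $F$ at $O(k\log N)$ independent uniform points, one can compute in $O(N\log^2N)$ operations a $5k$-sparse vector $u$ such that, with probability at least $1-N^{-b}$,*
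$$
\|u-\hat F\|_\infty\le k^{-1/2}\max\big(\|\hat F_{-k}\|_2,\;N^{-b}\|\hat F\|_2\big).
$$
*With polynomial running time and the same order of samples, (1) holds with this probability for each $F$. The implied constants depend only on $b$.*

### 3.3 Discussion of the results

**Optimality.** Let $\sigma_k(f)$ denote the best $k$-term approximation error of $f$ in $L^2(\mu)$. The next proposition combines the channel capacity argument of Price and Woodruff (2011) with the coupon collector obstruction of Candès, Romberg and Tao (2006).

**Proposition 3.4.** *Consider the Walsh system on $\{\pm1\}^d$ with $N=2^d$. Let $k$ be a power of two with $64\le k\le N/2$, and let $0\le\eta\le1/20$. Suppose that an estimator based on $n$ independent uniform samples satisfies $\|\hat f-f\|\le C_0\sigma_k(f)+\eta\|f\|$ with probability at least $0.9$, for each $f$. Then, for some $c_0>0$ depending only on $C_0$,*
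$$
n\ge c_0k\big(\ln(N/k)+\ln\min(k,1/\eta)\big).
$$

For a large enough absolute constant $C_0$, Theorem 3.1 attains this order when $\eta\ge1/k$, and Theorem 3.2 attains it otherwise. The first term of the lower bound holds for every non-adaptive design.

**Role of the initial eigenvalues.** By (3), component $j$ costs $\ln_+(1/\lambda_j)$ samples, up to a constant. The system may therefore be infinite. Consider the misaligned model of Li and Lin (2024), in which the $j$-th largest coefficient has order $j^{-(p+1)/2}$ and sits at an index of order $j^q$. Take $\lambda_j=j^{-2}/2$ and let $Q$ be a large multiple of $\ln k$, depending on $p$ and $q$. For $n\gtrsim kQ$ the risk is $O(k^{-p}+\sigma^2k\ln k/n)$. With $\sigma=0$ and $k\asymp n/\ln n$, this is $O((n/\ln n)^{-p})$.

**Comparison with previous works.** The Fourier bounds compare as follows.

| Work | Samples | Guarantee |
|---|---|---|
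| Candès and Plan (2011) | $k\log N$ | exact for sparse signals; $\ell_2/\ell_1$ with logarithmic losses |
| Indyk and Kapralov (2014) | $2^{O(d\log d)}k\log N$ | $\ell_\infty/\ell_2$ |
| Haviv and Regev (2016) | $k\log^2k\log N$ | $\ell_2/\ell_1$, for all signals simultaneously |
| Nakos, Song and Wang (2019) | $k\log k\log N$ | $\ell_\infty/\ell_2$ |
| Corollary 3.3 | $k\log N$ | $\ell_\infty/\ell_2$ |

- **Dynamic range.** The two earlier $\ell_\infty/\ell_2$ bounds assume a polynomial signal-to-noise ratio. The second part of Corollary 3.3 does not.
- **Group structure.** Theorems 3.1 and 3.2 use neither filters nor hashing. For bounded Riesz systems, the uniform guarantees of Brugiapaglia et al. (2021) use order $k\log^2k\log N$ samples.
- **One-pass regression.** The multistage methods of Juditsky et al. (2023) and Ilandarideva et al. (2022) spend order $k\log N$ samples on each halving of the initial error. Theorem 3.1 spends $O(k)$, after a single cost of $O(k\log(N/k))$. In exchange, we assume an upper Riesz bound.

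### 3.4 Proof outline

**The eigenvalues.** The budget limits the active set to $O(k)$ components. It still allows a training time of order $k/(\mathcal R(\theta^{(r)})+\Delta)$ in most rounds, because the decay absorbs the noise. A signal component can gain only $O(Q)+\ln_+(1/\lambda_j)$ in its log-eigenvalue before it becomes active. The total gain available to the signal is thus $O(kQ)$.

**The risk.** If the risk exceeds $\Delta$, the gradient has substantial energy on $S\cup T_r$. Energy on $T_r$ reduces the risk by a constant factor. Energy on $S\setminus T_r$ uses up a large multiple of $k$ of the available gain. Each can happen in only a small fraction of the rounds. Most iterates are therefore accurate, and so is their median.

## 4 Conclusion and Future Work

Keeping learned eigenvalues across batches makes the costs of locating and of estimating coefficients additive. This gives a sparse Fourier transform with $O(k\log N)$ samples in every dimension.

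The constants are large and have not been optimized. The algorithms need $k$ as an input, and their running time is not sublinear in $N$. For $k=N^{1-o(1)}$, we do not know whether structured samples can achieve $O(k\log(N/k))$ on every group at arbitrary dynamic range. Proposition 3.4 shows that independent uniform samples cannot.

## A Additional related works

**Structured sampling.** Sublinear-time sparse Fourier transforms, such as that of Hassanieh et al. (2012), hash frequencies with filters whose cost grows exponentially with the dimension. On special groups such as $\mathbb Z_2^d$, sampling on cosets hashes the spectrum exactly, so CountSketch (Charikar et al., 2002) can be simulated with structured samples.

**Over-parameterization and streaming regression.** Li and Lin (2025) extend their analysis to regression in a bounded orthonormal basis. Ding et al. (2025) study one-pass training of a quadratic parameterization with independent Gaussian covariates. Fast statistical rates for one-pass sparse regression go back to Agarwal et al. (2012) and Steinhardt et al. (2014).

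**Borrowed techniques.** Besides the eigenvalue mechanism of Li and Lin, we use the following ideas.

- Charging $\log N$ once per relevant variable is the accounting behind Winnow (Littlestone, 1988).
- The Gaussian average is the method of mixtures (Robbins, 1970), and Lemma D.1 is a self-normalized bound of the kind proved by Delyon (2009).
- Fresh batches that contract a residual appear in the golfing scheme (Gross, 2011; Candès and Plan, 2011).
- Inequality (7) is standard for greedy methods (Shalev-Shwartz et al., 2010).
- Amplification by medians goes back to Nemirovski and Yudin (1983).
- The final estimation step of Corollary 3.3 follows Nakos, Song and Wang (2019). They also reuse samples by confining the iterates to a fixed family. They do so by random rounding, whereas Theorem 3.2 uses gaps between sorted coefficients.

## B Analysis of the eigenvalue dynamics

We work under the conditions of Theorem 3.1. If $\Delta=0$, then $y=0$ almost surely and $\hat\theta=\theta^*=0$, so we assume $\Delta>0$.

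Step 2 is well defined. The entries of $z^{(r)}$ are uniformly bounded, so the eigenvalues remain summable. The value of $W$ after the update is continuous and nondecreasing in $t$. It is below $W(\lambda^{(r-1)})$ at $t=0$, and it tends to infinity if $z^{(r)}\ne0$.

Write $\gamma^{(r)},\xi^{(r)},\epsilon_r$ for the quantities of Section 2 in step 1 of round $r$. Put $\mathcal R_r=\mathcal R(\theta^{(r)})$ and $V_r=\mathcal R_r+\Delta$. Then
$$
\epsilon_r^2\le\frac{V_r}{2000M},\qquad\|\gamma^{(r)}\|_2^2\le\kappa V_r. \tag{4}
$$
The first bound follows from the condition on $B$ and the definition of $\Delta$. For the second, let $A$ be finite and $v=\gamma^{(r)}_A$. Then $\|v\|_2^2=\langle f^*-f_{\theta^{(r)}},f_v\rangle\le\sqrt{\kappa\mathcal R_r}\,\|v\|_2$.

**Lemma B.1 (Size of the active set).** *We always have $|T_Q|\le2M$.*

*Proof.* An eigenvalue loses at most a factor $e^6$ in a round, so $\lambda_j^{(Q)}\ge e^Q$ for $j\in T_Q$. Hence $Q|T_Q|\le W(\lambda^{(Q)})\le k+QM$. ∎

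**Lemma B.2 (Signal case).** *We always have*
$$
\sum_{r=1}^Qt_r\big\|z^{(r)}_{S\setminus T_r}\big\|_2^2\le14kQ .
$$

*Proof.* Fix $j\in S$. The rounds with $j\notin T_r$ form an initial segment $1,\dots,r_j$, which may be empty. If it is not empty, then
$$
\sum_{r\le r_j}t_r(z_j^{(r)})^2=\ln\lambda_j^{(r_j)}+\ln(1/\lambda_j)+6r_j\le13Q+\ln_+(1/\lambda_j).
$$
Sum over $j\in S$ and use (3). ∎

**Lemma B.3 (Noise case).** *Conditionally on the previous rounds, with probability at least $0.97$,*
$$
\frac{\|\gamma^{(r)}_{S\setminus T_r}\|_2^2}{V_r}\le\frac{8\kappa}{M}\,t_r\big\|z^{(r)}_{S\setminus T_r}\big\|_2^2+\frac{k}{10M}. \tag{5}
$$

*Proof.* We drop the round index from $z,\gamma,\xi,\epsilon,V$, and write $\lambda_j$ for $\lambda_j^{(r-1)}$ in this proof. Define
$$
t_*=\frac{M}{2\kappa V},\qquad Y_j=\exp(2t_*\xi_j^2-6),\qquad q_j=\frac{\lambda_j}{1+\lambda_j}.
$$
Let $\mathcal E$ be the event that the mean squared residual of the batch is at most $100(\mathcal R_r+\sigma^2)$. By Markov's inequality, $\mathbb P(\mathcal E)\ge0.99$.

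By (4), $2t_*\epsilon^2\le1/2000$. Lemma D.1 therefore gives $\mathbb E[Y_j\mathbf 1_{\mathcal E}]\le2e^{-6}<0.01$ for every $j$. Also $\mathbb E\|\xi_S\|_2^2\le k\epsilon^2$. Two more applications of Markov's inequality show that, with probability at least $0.97$,
$$
\sum_jq_jY_j\le\sum_jq_j\qquad\text{and}\qquad\|\xi_S\|_2^2\le100k\epsilon^2\le\frac{kV}{20M}. \tag{6}
$$
No independence between components is used here.

Assume (6). Since $z_j^2\le2\gamma_j^2+2\xi_j^2$,
$$
\ln\frac{1+\lambda_je^{t_*z_j^2-6}}{1+\lambda_j}\le2t_*\gamma_j^2+\ln\frac{1+\lambda_jY_j}{1+\lambda_j}\le2t_*\gamma_j^2+q_j(Y_j-1).
$$
By (4) and (6), the sum over $j$ is at most $M$. Thus every $t\le t_*$ respects the budget, and $t_r\ge t_*/2=M/(4\kappa V)$ unless $z=0$. In either case,
$$
\frac{2\|z_{S\setminus T_r}\|_2^2}{V}\le\frac{8\kappa}{M}t_r\|z_{S\setminus T_r}\|_2^2 .
$$
Now (5) follows from $\|\gamma_{S\setminus T_r}\|_2^2\le2\|z_{S\setminus T_r}\|_2^2+2\|\xi_S\|_2^2$. ∎

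## C Main proofs

### C.1 Proof of Theorem 3.1

All iterates are supported on $T_Q$, so the sparsity claim follows from Lemma B.1.

The vector $h=\theta^*-\theta^{(r)}$ is supported on $S\cup T_r$. By the lower Riesz bound,
$$
\mathcal R_r-\mathcal R(\theta^*)=2\langle\gamma^{(r)},h\rangle-\|f_h\|^2\le2\langle\gamma^{(r)},h\rangle-\|h\|_2^2\le\|\gamma^{(r)}_{S\cup T_r}\|_2^2 . \tag{7}
$$
Define
$$
p_r=\|\gamma^{(r)}_{T_r}\|_2^2/V_r,\qquad p_r'=\|\gamma^{(r)}_{S\setminus T_r}\|_2^2/V_r .
$$
Since $\mathcal R(\theta^*)\le\Delta/2$, inequality (7) shows that
$$
\mathcal R_r>\Delta\quad\Longrightarrow\quad p_r+p_r'\ge1/4. \tag{8}
$$

**The active components.** For finitely supported $v$, the upper Riesz bound gives
$$
\mathcal R(\theta^{(r)}+v)\le\mathcal R_r-2\langle\gamma^{(r)},v\rangle+\kappa\|v\|_2^2 .
$$
Taking $v=\kappa^{-1}\tilde z^{(r)}_{T_r}$, we obtain
$$
\mathcal R_{r+1}\le\mathcal R_r+\kappa^{-1}\Big(\big\|(\tilde z^{(r)}-\gamma^{(r)})_{T_r}\big\|_2^2-\big\|\gamma^{(r)}_{T_r}\big\|_2^2\Big).
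$$
Let $\mathcal F_r$ be generated by all samples drawn before step 4 of round $r$. It determines $T_r$, $V_r$ and $p_r$. By Lemma B.1 and (4), the first squared norm has conditional mean at most $2M\epsilon_r^2\le V_r/1000$. Therefore
$$
\mathbb E[V_{r+1}\mid\mathcal F_r]\le V_r\exp\big((0.001-p_r)/\kappa\big).
$$
Iterating gives
$$
\mathbb E\Big[V_{Q+1}\exp\Big(\kappa^{-1}\sum_{r=1}^Q(p_r-0.001)\Big)\Big]\le V_1 .
$$
We have $V_{Q+1}\ge\Delta$ and $V_1=\|f^*\|^2+\Delta\le2e^{cQ}\Delta$. By Markov's inequality,
$$
\mathbb P\Big(\sum_rp_r>0.05Q\Big)\le2\exp\big((0.01+0.001-0.05)Q/\kappa\big)\le2e^{-cQ}. \tag{9}
$$

**The inactive components.** Call a round *good* if (5) holds. By Lemma B.2,
$$
\sum_{r\text{ good}}p_r'\le\frac{112\kappa kQ}{M}+\frac{kQ}{10M}\le0.01Q. \tag{10}
$$
By Lemma B.3 and the Azuma–Hoeffding inequality for indicators, the probability that more than $0.13Q$ rounds are not good is at most $e^{-2(0.1)^2Q}\le e^{-cQ}$.

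**The median.** Exclude the two exceptional events, whose total probability is at most $3e^{-cQ}$. By (8), (9) and (10), at most $4(0.05+0.01)Q=0.24Q$ good rounds have $\mathcal R_r>\Delta$. Hence $I=\{r\le Q:\mathcal R_r\le\Delta\}$ has at least $0.63Q$ elements. For $r\in I$,
$$
\|\theta^{(r)}-\theta^*\|_2^2\le\|f_{\theta^{(r)}}-f_{\theta^*}\|^2\le2\mathcal R_r+2\mathcal R(\theta^*)\le3\Delta .
$$
For each $j$, at least $Q/2$ rounds satisfy $|\theta_j^{(r)}-\theta_j^*|\ge|\hat\theta_j-\theta^*_j|$. At least $0.13Q$ of these rounds lie in $I$. Summing over $j$,
$$
\|\hat\theta-\theta^*\|_2^2\le\frac1{0.13Q}\sum_{r\in I}\|\theta^{(r)}-\theta^*\|_2^2\le24\Delta .
$$
Finally, $\mathcal R(\hat\theta)\le2\mathcal R(\theta^*)+48\kappa\Delta\le49\kappa\Delta$. ∎

### C.2 Proof of Theorem 3.2

**The algorithm.** Draw three independent data sets, each of size $O(k\ln(N/\delta))$. For a set $T$ with $|T|\le k$, let $\phi_T$ be the least squares estimate supported on $T$, computed from the first data set. If it is not unique, take the one of minimal norm.

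Run the method of Section 3.1 on the second data set with responses $y-f_{\phi_T}(x)$. Use $\lambda_j=k/N$, $B=\lceil2000K^2M\rceil$, and the value $Q\asymp\ln(N/\delta)$ fixed below. Let $\psi_T$ be the sum of its output and $\phi_T$.

Start from $T=\emptyset$. While $|T|<k$, do the following.

1. Sort the numbers $|(\psi_T)_j|$, $j\notin T$, as $u_1\ge u_2\ge\cdots$.
2. Choose $l\in\{1,\dots,k-|T|\}$ maximizing $u_l-u_{l+1}$.
3. Add the first $l$ indices to $T$.

The vectors $\psi_T$ for the visited sets, including the last, are at most $k+1$ candidates. We select one of them with the third data set, as described below.

**A fixed chain of supports.** Let $\theta^*$ minimize $\mathcal R$ over $k$-sparse vectors, and put
$$
\nu^2=\mathbb E(y-f_{\theta^*}(x))^2=\mathcal R(\theta^*)+\sigma^2 .
$$
Order the indices by decreasing $|\theta_j^*|$, breaking ties in a fixed way. For $0\le i\le k$, let $S_i$ consist of the first $i$ indices, and let $a_i=\max_{j\notin S_i}|\theta_j^*|$. The variable $w_i=y-f_{\theta^*_{S_i}}(x)$ satisfies $(\mathbb Ew_i^2)^{1/2}\le\nu+\sqrt{\kappa k}\,a_i$.

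With probability at least $1-2\delta$, the first data set has two properties.

- Its empirical Gram matrix on $S_k$ has smallest eigenvalue at least $1/2$. This follows from Lemma D.2 with $L=K^2k$.
- For every $i$, the empirical mean of $w_i^2$ is at most $(k+1)\delta^{-1}\mathbb Ew_i^2$. This follows from Markov's inequality.

On this data set, the function with coefficients $\phi_{S_i}-\theta^*_{S_i}$ is an orthogonal projection of $w_i$. So $\|\phi_{S_i}-\theta^*_{S_i}\|_2^2\le4k\delta^{-1}\mathbb Ew_i^2$, and
$$
\|f^*-f_{\phi_{S_i}}\|\le P(\nu+a_i),\qquad P=3\kappa k/\sqrt\delta .
$$

Choose $Q\asymp\ln(N/\delta)$ so large that
$$
Q\ge\ln(N/k),\qquad3(k+1)e^{-cQ}\le\delta,\qquad5Pe^{-cQ/2}\le\frac1{8k}.
$$
Condition on the first data set. For each $i$, apply Theorem 3.1 to the responses $y-f_{\phi_{S_i}}(x)$, with the comparator $\theta^*-\phi_{S_i}$, which is supported on $S_k$. In this application $\Delta\le2\nu^2+e^{-cQ}P^2(\nu+a_i)^2$. Thus, with probability at least $1-\delta$, for all $0\le i\le k$,
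$$
d_i:=\|\psi_{S_i}-\theta^*\|_2\le7\nu+5Pe^{-cQ/2}(\nu+a_i)\le8\nu+\frac{a_i}{8k}. \tag{11}
$$

**The search follows the chain.** Suppose that the current set is $S_i$ and that $a_i>64k\nu$. Then $i<k$, and (11) gives $a_i>4kd_i$. We have $u_1\ge a_i-d_i$. Since $\theta^*$ has at most $k-i$ nonzero entries outside $S_i$, we also have $u_{k-i+1}\le d_i$. The chosen gap is therefore at least $(a_i-2d_i)/k>2d_i$.

It follows that each added index has a strictly larger $|\theta_j^*|$ than each index still left out. The next set is thus $S_{i+l}$. Since $a_k=0$, the search visits some $S_i$ with $a_i\le64k\nu$. By (11), that candidate is within $16\nu$ of $\theta^*$.

**Selection.** Condition on the first two data sets. For a candidate $\psi$, the vector $h=\psi-\theta^*$ has at most $s=2M+2k$ nonzero entries. Hence $\sup_x|f_h(x)|^2\le K^2s\|f_h\|^2$.

Split the third data set into groups of size $\lceil40K^2s\rceil$. On one group, Chebyshev's inequality shows that the empirical mean of $f_h^2$ is within $\frac12\|f_h\|^2$ of its expectation with probability at least $0.9$. The empirical mean of $(y-f_{\theta^*}(x))^2$ is at most $16\nu^2$ with probability at least $15/16$. So, with probability at least $0.8$, the root mean square residual of $\psi$ lies in
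$$
\big[\tfrac12\|f_h\|-4\nu,\;2\|f_h\|+4\nu\big].
$$
Take $O(\ln((k+1)/\delta))$ groups. By Hoeffding's inequality, with probability at least $1-\delta$, the median over groups lies in this interval for every candidate.

Let $\hat\theta$ be the candidate with the smallest median. Then
$$
\tfrac12\|f_{\hat\theta}-f_{\theta^*}\|-4\nu\le32\sqrt\kappa\,\nu+4\nu ,
$$
so $\mathcal R(\hat\theta)^{1/2}\le81\sqrt\kappa\,\nu$. The total failure probability is at most $4\delta$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

### C.3 Proof of Corollary 3.3

**Approximation in $L^2$.** For each character $\chi$, put $e_\chi=\operatorname{Re}\chi+\operatorname{Im}\chi$. These functions form a real orthonormal basis for the uniform measure, so Assumption 1 holds with $K=\sqrt2$ and $\kappa=1$. Moreover, $e_\chi$ and $e_{\bar\chi}$ have the same span as $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$. Hence $\operatorname{Re}F$ and $\operatorname{Im}F$ are each within $\|\hat F_{-k}\|_2$ of a $2k$-sparse combination of the $e_\chi$.

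Let $\tau=\max(\|\hat F_{-k}\|_2,N^{-b}\|\hat F\|_2)$. Apply Theorem 3.1 to both parts, with sparsity $2k$, with $\sigma=0$ and $B\asymp k$, and with $Q$ a large multiple of $\ln N$. With probability at least $1-N^{-b}/2$, we obtain a function $H$ with $\|F-H\|\le C_1\tau$, where $C_1$ is absolute. For the second claim of the corollary, use Theorem 3.2 instead and take $\tau=\|\hat F_{-k}\|_2$.

**Passing to $\ell_\infty$.** Draw $O(\log N)$ fresh groups of $\lceil640C_1^2k\rceil$ points. On one group, the empirical mean of $(F-H)\bar\chi$ is within $\tau/(8\sqrt k)$ of $\hat F(\chi)-\hat H(\chi)$ with probability at least $0.9$, by Chebyshev's inequality. Take medians over groups of the real and imaginary parts, and add $\hat H(\chi)$. By Hoeffding's inequality and a union bound, with probability at least $1-N^{-b}/2$, the resulting vector $v$ satisfies
$$
\|v-\hat F\|_\infty\le\frac{\tau}{4\sqrt k}.
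$$

Let $u$ retain the $5k$ largest entries of $v$, or all entries if $5k\ge N$. Suppose that $\chi$ is discarded. At least $4k$ retained characters are outside the $k$ largest entries of $\hat F$. One of them, say $\chi'$, has $|\hat F(\chi')|\le\tau/(2\sqrt k)$. Since $|v(\chi)|\le|v(\chi')|$, we get $|\hat F(\chi)|\le\tau/\sqrt k$. Thus $\|u-\hat F\|_\infty\le\tau/\sqrt k$.

**Running time.** Each round and each final group needs $O(1)$ fast Fourier transforms on $G$, at a cost of $O(N\log N)$ each. It remains to find $t_r$. Every $t$ with $t\|z^{(r)}\|_\infty^2\le M/N$ respects the budget. Conversely, if $t$ respects it, then for every $j$,
$$
t(z_j^{(r)})^2-7Q\le\ln\lambda_j^{(r)}\le W(\lambda^{(r)})\le(Q+1)M .
$$
Only $O(\log(NQ))$ powers of two lie between these bounds, and each is tested in $O(N)$ operations. The total is $O(N\log^2N)$. ∎

### C.4 Proof of Proposition 3.4

**The cost of identification.** Let $\theta$ be uniform among vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. There are at least $(2N/k)^k$ such vectors. Two of them in a common ball of radius $1/4$ differ in at most $k/4$ entries. Any such ball therefore has probability at most
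$$
(8eN/k)^{k/4}(2N/k)^{-k}\le(N/k)^{-k/2}.
$$

Let $f=f_\theta+\zeta$, where the values $\zeta(x)$ are independent $\mathcal N(0,s^2)$ variables. With probability at least $0.9$, we have $\sigma_k(f)\le\|\zeta\|\le\sqrt{10}\,s$. Choose $s$ small enough in terms of $C_0$. Then the estimator satisfies $\|\hat f-f_\theta\|\le1/4$ with probability at least $0.8$.

Since $\mathbb Ef_\theta(x)^2=1$ for every $x$, the mutual information between $\theta$ and $n$ non-adaptive samples is at most $\frac n2\ln(1+s^{-2})$. Fano's inequality gives
$$
0.4\,k\ln(N/k)\le\tfrac n2\ln(1+s^{-2})+\ln2 .
$$
Hence $n\ge c_1k\ln(N/k)$, with $c_1>0$ depending only on $C_0$.

**The cost of accuracy.** The first $\log_2k$ coordinates split the cube into $k$ cells. Let $f$ take independent uniform signs on these cells. Then $\sigma_k(f)=0$ and $\|f\|=1$. Let $U$ be the number of cells that contain no sample.

The bound $\|\hat f-f\|\le\eta$ requires the cell average of $\hat f$ to have the correct sign on all but at most $k\eta^2$ cells. Given the data, this has probability at most $1/2$ whenever $U>2k\eta^2$. So $\mathbb P(U>2k\eta^2)\le0.2$.

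The indicators of empty cells are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. If $\mathbb EU\ge\max(8,4k\eta^2)$, Chebyshev's inequality gives $\mathbb P(U>2k\eta^2)\ge1/2$, a contradiction. As $\mathbb EU=k(1-1/k)^n\ge ke^{-2n/k}$, we conclude that
$$
n\ge\frac k2\ln\min\Big(\frac k8,\frac1{4\eta^2}\Big)\ge\frac k4\ln\min(k,1/\eta).
$$
Averaging the two lower bounds proves the proposition. ∎

## D Auxiliary results

**Lemma D.1.** *Let $(w_i,g_i)$, $i\le B$, be i.i.d. real pairs with $|g_i|\le K$ and $\mathbb Ew_i^2=\ell$. Put*
$$
\xi=\frac1B\sum_i(w_ig_i-\mathbb Ew_ig_i),\qquad\epsilon^2=\frac{K^2\ell}B,\qquad\mathcal E=\Big\{\sum_iw_i^2\le100B\ell\Big\}.
$$
*If $s\ge0$ and $s\epsilon^2\le1/2000$, then $\mathbb E[e^{s\xi^2}\mathbf 1_{\mathcal E}]\le2$.*

*Proof.* We use $e^{x-x^2}\le1+x+x^2$, valid for all real $x$. For $x\ge-1/2$ it follows from $\ln(1+x)\ge x-x^2$. For $x<-1/2$, the left side is below $3/4$ and the right side is at least $3/4$.

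Let $X_i=w_ig_i-\mathbb Ew_ig_i$. For every real $u$,
$$
\mathbb E\exp\Big(u\sum_iX_i-u^2\sum_iX_i^2\Big)\le(1+u^2K^2\ell)^B\le e^{u^2BK^2\ell}.
$$
On $\mathcal E$ we have $\sum_iX_i^2\le202BK^2\ell$. Taking $u=v/B$ gives $\mathbb E[e^{v\xi}\mathbf 1_{\mathcal E}]\le e^{203v^2\epsilon^2}$. Integrating over $v\sim\mathcal N(0,2s)$ yields
$$
\mathbb E[e^{s\xi^2}\mathbf 1_{\mathcal E}]\le(1-812s\epsilon^2)^{-1/2}\le2 .\qquad∎
$$

**Lemma D.2 (Matrix Chernoff bound; Tropp, 2012).** *Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite $k\times k$ matrices with operator norm at most $L$ and $\mathbb EA_1\succeq I$. Then*
$$
\mathbb P\Big(\lambda_{\min}\Big(\frac1n\sum_iA_i\Big)\le\frac12\Big)\le k\,e^{-n/(8L)}.
$$
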